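# Should Random Reshuffling Finish Its Epochs? Tight Rates under Stepsize Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider Random Reshuffling (RR) on $n$ smooth, possibly nonconvex components whose average is strongly convex with condition number $\kappa$. With a constant stepsize, RR is known to need about $\max\{\kappa,\kappa^2/n\}$ epochs to make worst-case progress. We ask whether it can pay to skip part of every epoch. To answer this, we determine the optimal last-iterate squared distance, up to logarithmic factors, over all stepsize schedules with values in $[0,2/L]$.

The epoch threshold becomes $K_0=\max\{\kappa^{3/2}/\sqrt n,\ \kappa^2/n\}$. Below it, no schedule reduces the error beyond a constant factor. Above it, the optimal error after $K$ epochs is $(GK_0/(LK))^2$, where $G$ bounds the gradient noise at the minimizer. For $K$ below $\kappa$, this rate is attained by using only a $K/\kappa$ fraction of each epoch. Such waste is necessary: every schedule that makes progress has an effective sample size of at most this fraction of the data it reads. With convex components, in contrast, schedules do not improve the worst-case rate.

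## 1 Introduction

The object of this paper is the problem

$$\min_{x\in\mathbb R^d}F(x):=\frac1n\sum_{i=1}^n f_i(x)$$

and the iteration

$$x_t=x_{t-1}-\eta_t\nabla f_{i_t}(x_{t-1}),\qquad t=1,\dots,T:=nK. \tag{1}$$

In with-replacement SGD, the indices $i_t$ are independent and uniform. In RR, they run through $K$ independent uniform permutations of $[n]$, called epochs.

Anonymous (2027) recently characterized RR with a constant stepsize when $F$ is strongly convex. With convex components, RR is never worse than SGD. With nonconvex components and $n\gg\kappa$, RR can fail for about $\kappa$ epochs, although SGD needs only $\kappa^2/n$. The failure has a specific cause. The iterate records which components have been used, and so it predicts those still to come. The second half of the epoch then amplifies the error.

This suggests a remedy that would be pointless for convex components: abandon each epoch before the iterate knows too much. In (1), this means setting most stepsizes to zero. It costs both progress and noise cancellation, so its benefit is unclear. We ask: *given $K$ shuffled passes over the data, how much of each pass should RR use, and can a more elaborate schedule do better?*

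### 1.1 Summary of Our Contributions

- **With Component Convexity.** The constant-stepsize rate remains optimal over all schedules in $[0,2/L]^T$ (Proposition 3.1).
- **Without Component Convexity.** Truncating the epochs lowers the threshold to $K_0=\max\{\kappa^{3/2}/\sqrt n,\kappa^2/n\}$ (Theorem 4.2). One fixed instance shows that no schedule in $[0,2/L]^T$ improves this threshold or the resulting rate. It also shows that discarding data is unavoidable (Theorem 4.3).

The table gives the picture for nonconvex components, up to logarithmic factors. Its first two rows are from Anonymous (2027).

| Method | Epochs needed | Squared distance afterwards |
|---|---|---|
| SGD | $\kappa^2/n$ | $\frac{G^2}{\mu^2nK}$ |
| RR, constant stepsize | $\max\{\kappa,\ \kappa^2/n\}$ | $\frac{LG^2}{\mu^3nK^2}\max\{1,\frac\kappa n\}$ |
| RR, best schedule | $\max\{\kappa^{3/2}/\sqrt n,\ \kappa^2/n\}$ | $\frac{LG^2}{\mu^3nK^2}\max\{1,\frac\kappa n\}$ |

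For $n=\kappa^2$, the three thresholds are $1$, $\kappa$ and $\sqrt\kappa$.

## 2 Problem Setup and Related Work

**Definition 2.1 (Instances).** Fix $n$, $L\ge\mu>0$ and $D,G>0$, and let $\kappa=L/\mu$. The class $\mathcal F$ consists of all $(f_1,\dots,f_n,x_0)$, in any finite dimension, such that:

- each $\nabla f_i$ is $L$-Lipschitz;
- $F$ is $\mu$-strongly convex, with minimizer $x^*$;
- $\|x_0-x^*\|\le D$ and $\frac1n\sum_i\|\nabla f_i(x^*)\|^2\le G^2$.

**Definition 2.2 (Schedules).** A schedule is a sequence $\eta\in[0,2/L]^T$ fixed before the run. It may depend on $n,K,L,\mu,D,G$, and it may vary arbitrarily within epochs. The optimal error of RR is

$$\mathcal E_K:=\inf_\eta\ \sup_{\mathcal F}\ \mathbb E\|x_T-x^*\|^2 .$$

We use the notation

$$K_0:=\max\Big\{\frac{\kappa^{3/2}}{\sqrt n},\frac{\kappa^2}n\Big\},\qquad R_K:=\Big(\frac{GK_0}{LK}\Big)^2=\frac{LG^2}{\mu^3nK^2}\max\Big\{1,\frac\kappa n\Big\},$$

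and $\Lambda:=\log\big(T\kappa(1+\mu D/G)\big)$. The symbols $\lesssim$, $\gtrsim$ and $\widetilde\Theta$ hide constants and powers of $\Lambda$. The letters $c,C$ denote positive absolute constants that may change from line to line. **Throughout, $n$ is even and $n,\kappa\ge N_0$ for a sufficiently large absolute constant $N_0$.** Constants are not optimized.

### 2.1 Related Work

**Constant stepsizes.** Lower bounds for strongly convex sums were developed by Safran & Shamir (2020; 2021), Rajput et al. (2020) and Cha et al. (2023). All the strongly convex lower bounds tabulated in the survey of Emmanouilidis (2026, Table 3) assume a constant stepsize. So do the RR bounds of Anonymous (2027), the work closest to this one, which lists varying stepsizes as a future direction.

We borrow four ideas from that paper:

- a piecewise-quadratic coupling between a steep and a flat direction;
- quadratics with opposite curvatures (see also Rajput et al., 2022);
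- a matching representation of shuffled signs;
- the use of one coordinate per subset of indices, seeded when that subset is observed and then amplified.

Its subset construction relies on a clock tuned to the stepsize and on cancellation over complete epochs. Neither is available for general schedules.

**Varying stepsizes.** Ahn et al. (2020) and Li (2026) use decreasing stepsizes to remove epoch requirements. Liu (2026) and Chen & Zhang (2026) allow stepsizes far above $1/(nL)$. These results assume convex components. The expression $\kappa^{3/2}/\sqrt n$ also occurs in the bound of Ahn et al. (2020) for quadratics, but there it is required in addition to $K\gtrsim\kappa$.

**Random-order optimization.** Garber et al. (2020) and Sherman et al. (2021) study a single pass over nonconvex losses with a strongly convex average. Sherman et al. prove that without-replacement SGD is stable for the first $n/(2\kappa)$ steps. Their low-memory regret bound loses a factor $\kappa$ against independent sampling. Our upper bound extends their stability argument to the longer prefixes needed for $K$ epochs, using the swap coupling of Nagaraj et al. (2019). The main work of this paper is the matching lower bound.

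## 3 Schedules with Component Convexity

We first record that schedules offer nothing when all components are convex. This serves as a point of comparison and as a step in the main proof.

**Proposition 3.1 (Lower bound with convex components).** *For every $K\ge1$, there is an instance in $\mathcal F$ with convex components on which every schedule satisfies*

$$\mathbb E\|x_T-x^*\|^2\ge c\min\Big\{D^2,\ \frac{G^2}{\mu^2nK}\min\Big\{1,\frac\kappa K\Big\}\Big\}.$$

The proof is in Appendix B. For $K\gtrsim\max\{1,\kappa/n\}$, a constant stepsize attains this rate up to logarithmic factors (Anonymous, 2027, Theorem A.3).

## 4 Schedules without Component Convexity

### 4.1 Convergence of Random Reshuffling

**Theorem 4.1 (Optimal error over schedules).** *If $K\le cK_0/\Lambda$, then $\mathcal E_K=\Theta(D^2)$. If $K\ge128\Lambda K_0$, then $\mathcal E_K=\widetilde\Theta(\min\{D^2,R_K\})$.*

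Since the zero schedule has error at most $D^2$, this follows from the next two theorems. By *truncated RR with parameters $(m,\eta)$* we mean the schedule that equals $\eta$ at the first $m$ positions of every epoch and zero elsewhere.

**Theorem 4.2 (Upper bound).** *Let $K\ge128\Lambda K_0$. If $K\le16\kappa\Lambda$, run truncated RR with*

$$m=\Big\lfloor\frac{nK}{32\kappa\Lambda}\Big\rfloor,\qquad \eta=\frac{2\Lambda}{\mu mK}.$$

*Otherwise, use the constant stepsize $4\Lambda/(\mu nK)$. Then $\mathbb E\|x_T-x^*\|^2\le C\Lambda^2R_K$ on every instance in $\mathcal F$.*

The proof is in Appendix C.2. The constant-stepsize case is due to Anonymous (2027).

To measure how much data a schedule uses, let $w_t=\eta_t\prod_{s>t}(1-\mu\eta_s)$. Up to a factor $\mu$, this is the weight of the $t$-th sample in $x_T$ when (1) estimates a mean. Define the effective sample size

$$N_{\rm eff}(\eta):=\Big(\sum_tw_t\Big)^2\Big/\sum_tw_t^2\ \le\ T.$$

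**Theorem 4.3 (Lower bound).** *For every $K\ge1$, there is one instance in $\mathcal F$ on which every schedule satisfies the following.*

1. *$\mathbb E\|x_T-x^*\|^2\ge c\min\{D^2,R_K/\Lambda\}$.*
2. *If $K\le c\max\{\kappa^2/n,\ \kappa^{3/2}/(\sqrt n\,\Lambda)\}$, then $\mathbb E\|x_T-x^*\|^2\ge cD^2$.*
3. *If $\mathbb E\|x_T-x^*\|^2<cD^2$, then $N_{\rm eff}(\eta)\le C\Lambda\,(K/\kappa)\,T$.*

The proof is in Appendices C.1 and C.3. Because the instance is fixed, parts 1 and 2 also cover random schedules that are independent of the permutations.

The following heuristic explains the exponents. Suppose each epoch takes $m$ steps of size $\eta$. There are three constraints.

- Progress requires $\eta\mu mK\gtrsim1$.
- Stability against random curvature requires $\eta L^2\lesssim\mu$.
- After $m$ components are used, the rest may have average curvature about $-Lm/n$. Avoiding amplification requires $\eta Lm^2/n\lesssim1$.

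The first and third constraints give $\eta\gtrsim\kappa/(\mu nK^2)$. An incomplete epoch does not cancel its noise, so the error is about $\eta G^2/\mu\gtrsim\kappa G^2/(\mu^2nK^2)$. The second constraint then forces $K\gtrsim\kappa^{3/2}/\sqrt n$.

The proof establishes versions of these constraints for an arbitrary schedule. For the third, it replaces the clock by a memory that forgets earlier epochs.

The $\kappa^2/n$ branch of part 2 uses a separate construction in dimension $n$, in which tangential steps push the iterate away from the minimizer. It needs no relation between $n$ and $\kappa$. For RR, it therefore also covers the range $n<\kappa<1024\,n\log_2n$ left open in Anonymous (2027, Appendix D.1).

### 4.2 Comparison with With-replacement SGD

After $T\gtrsim\kappa^2$ samples, SGD has error $\widetilde\Theta(G^2/(\mu^2T))$ (Anonymous, 2027, Proposition 4.3). We compare at equal numbers of samples read, as is appropriate when data arrive in shuffled passes. We take $D$ large enough that the noise terms are the relevant ones.

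**Case 1: $\kappa\lesssim n$.** The threshold $\kappa^{3/2}/\sqrt n$ is the geometric mean of the thresholds of SGD and constant-stepsize RR. On a logarithmic scale, schedules therefore recover exactly half of the gap. For $K_0\lesssim K\lesssim\kappa$, RR converges, but its best error is $\kappa/K$ times that of SGD. The two methods meet only at $K$ of order $\kappa$.

**Case 2: $\kappa\gtrsim n$.** Here $K_0=\kappa^2/n$, and a constant stepsize is already optimal. No schedule removes the extra factor $\kappa/n$ relative to convex components.

## 5 Conclusion

With nonconvex components and $K_0\lesssim K\lesssim\kappa$, worst-case optimal RR uses about a $K/\kappa$ fraction of each epoch. Once schedules are allowed, the single formula $(GK_0/(LK))^2$ describes the error throughout $K\gtrsim K_0$, with no change of rate at $K=\kappa$.

The lower bounds concern the last iterate and non-adaptive stepsizes in $[0,2/L]$. Replacing $L$ by $L/B$ extends them to a cap $2B/L$ at a cost polynomial in $B$. Unbounded or negative stepsizes are not covered. The $\kappa^{3/2}/\sqrt n$ branch uses dimension exponential in $n$, and it requires $G>0$ through the logarithm $\Lambda$.

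## A Overview and Common Tools

The lower bounds use six instances $F_1,\dots,F_6$, none of which depends on the schedule. We write $E_j$ for the value of $\mathbb E\|x_T-x^*\|^2$ on $F_j$. For a random vector $X$, let $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

**Normalization.** Replace $f_i(x)$ by $f_i(Dx)/(\mu D^2)$, $\eta_t$ by $\mu\eta_t$, and $G$ by $G/(\mu D)$. In all lower bounds we may then assume

$$\mu=D=1,\qquad L=\kappa,\qquad \eta_t\le2/\kappa,\qquad e^\Lambda=T\kappa(1+1/G).$$

**Combining instances.** Given $M$ instances in $\mathcal F$, set $f_i(x^1,\dots,x^M)=\frac1M\sum_jf_i^j(\sqrt M\,x^j)$ and divide each initial point by $\sqrt M$. The result lies in $\mathcal F$. Under every schedule, its error is the average of the $M$ errors.

**Shuffled signs.** Let $s_i=1$ for $i\le n/2$ and $s_i=-1$ otherwise, and put $\xi_t=s_{i_t}$. The signs of an epoch can be generated by drawing a uniform perfect matching of its positions, then giving each pair opposite signs by an independent fair coin.

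For $Y=\sum_{j=1}^n\alpha_j\xi_j$ and $V=\sum_j\alpha_j^2-\frac1n(\sum_j\alpha_j)^2$,

$$\mathbb EY^2=\tfrac n{n-1}V,\qquad \mathbb E|Y|\ge\sqrt{V/12}. \tag{2}$$

The identity uses $\mathbb E\xi_p\xi_q=-1/(n-1)$ for $p\ne q$. Given the matching, $Y$ is a Rademacher sum whose squared coefficients total at most $2V$. Thus $\mathbb EY^4\le12V^2$, and Hölder's inequality gives the second bound (as in Anonymous, 2027, Appendix C.3).

**The final window.** The *mass* of a set of steps is the sum of its stepsizes. Suppose the whole run has mass at least $1$. Let $k_0$ be the largest index such that epochs $k_0,\dots,K$ have total mass at least $1$. If this mass is at most $3$, let $W$ consist of these epochs. Otherwise, let $W$ be the shortest suffix of $[T]$ with mass at least $2$.

For $k\ge k_0$, let $W_k$ be the part of $W$ in epoch $k$, and put

$$S_k=\sum_{t\in W_k}\eta_t,\qquad Q_k=\sum_{t\in W_k}\eta_t^2,\qquad P=\sum_kS_k^2,\qquad Q=\sum_kQ_k.$$

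For each such $k$, either $W_k$ is a whole epoch or $S_k\ge1$. Moreover,

$$1\le\sum_kS_k\le3,\qquad P\ge\frac1K,\qquad S_k^2\le nQ_k,\qquad Q\le\frac6\kappa,\qquad \prod_{t\in W}(1-\eta_t)\ge e^{-6}.$$

All statements about $F_2,F_3,F_5,F_6$ assume that the window exists. We fix the constant $A:=2e^{12}$.

## B Schedules with Component Convexity

**Construction of $F_1$.** Let $f_i(x)=x^2/2$ and $x_0=1$. If the run has mass less than $1$, then $E_1=\prod_t(1-\eta_t)^2\ge e^{-4}$.

**Construction of $F_2$.** Let $f_i(x)=x^2/2+Gs_ix$ and $x_0=0$. Then $x_T=-G\sum_tw_t\xi_t$.

We have $\sum_tw_t\le1$, and $e^{-6}\eta_t\le w_t\le\eta_t$ on $W$. Hence the weights in any epoch $k\ge k_0$ sum to at most $S_k$. Independence of the epochs and (2) give

$$E_2\ge G^2\sum_{k\ge k_0}\Big(\frac{2Q_k}A-\frac{S_k^2}n\Big)_+ . \tag{3}$$

In particular,

$$nQ\ge AP\quad\Longrightarrow\quad E_2\ge G^2Q/A. \tag{4}$$

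**Construction of $F_3$.** Start at the origin of $\mathbb R^2$, with

$$f_i(u,y)=\frac{u^2+y^2}2+\frac\kappa8\Big[\Big(y-\frac u{\sqrt\kappa}\Big)_+^2+\Big(-y-\frac u{\sqrt\kappa}\Big)_+^2\Big]+Gs_iy .$$

The components are $1$-strongly convex, with smoothness at most $1+(\kappa+1)/2\le\kappa$. Their average is minimized at the origin, where each component gradient has norm $G$.

**Lemma B.1.** $\max\{E_2,E_3\}\ge cG^2\kappa/(T(K+\kappa))$.

*Proof.* Call epoch $k\ge k_0$ *sparse* if $nQ_k\ge AS_k^2$, and *dense* otherwise. If the sparse $W_k$ have total mass at least $1/2$, then (3) gives

$$E_2\ge G^2\sum_{k\text{ sparse}}\frac{S_k^2}n\ge\frac{G^2}{4T}.$$

So assume that the dense $W_k$ have total mass at least $1/2$.

On $F_3$, the update preserves $u_t\ge0$ and satisfies $u_t\ge(1-\frac54\eta_t)u_{t-1}+\frac14\eta_t\sqrt\kappa\,|y_{t-1}|$. Therefore

$$u_T\ge c\sqrt\kappa\sum_{t\in W}\eta_t|y_{t-1}|. \tag{5}$$

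For $u\ge0$ we have $|\partial_yf_i-Gs_i|\le\kappa|y|$. Summing the $y$-updates gives, for $p<q$,

$$G\Big|\sum_{t=p}^{q-1}\eta_t\xi_t\Big|\le|y_{p-1}|+|y_{q-1}|+\kappa\sum_{t=p}^{q-1}\eta_t|y_{t-1}|. \tag{6}$$

Cut each dense $W_k$ into pieces as follows. If $S_k\le400/\kappa$, keep it as one piece. Otherwise, cut it into consecutive pieces of mass in $[200/\kappa,202/\kappa]$ and discard a remainder of mass below $200/\kappa$. There are at most $K+\kappa$ pieces, and their total mass is at least $1/4$.

In a piece $B$ of mass $M_B$, every stepsize is at most $M_B/100$. For an uncut piece, this holds because $\eta_t\le\sqrt{Q_k}\le S_k\sqrt{A/n}$.

Each piece $B$ contains an interval with at most $n/2$ steps and mass at least $M_B/2$. Split that interval into consecutive parts $B_1,B_2,B_3$, each of mass at least $M_B/8$. For $p\in B_1$ and $q\in B_3$, the interval $[p,q-1]$ has $j\le\min\{|B|,n/2\}$ steps. Its coefficient vector in (2) therefore has

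$$V\ge\Big(\frac{M_B}8\Big)^2\Big(\frac1j-\frac1n\Big)\ge\frac{M_B^2}{128|B|}.$$

Take expectations in (6), and average over $p\in B_1$ and $q\in B_3$ with weights proportional to $\eta_p\eta_q$. With $Y_B=\sum_{t\in B}\eta_t\mathbb E|y_{t-1}|$, this gives

$$\frac{cGM_B}{\sqrt{|B|}}\le\Big(\frac{16}{M_B}+\kappa\Big)Y_B\le\frac{416}{M_B}Y_B .$$

Two applications of Cauchy–Schwarz give

$$\sum_B\frac{M_B^2}{\sqrt{|B|}}\ge\frac{(\sum_BM_B)^2}{\sum_B\sqrt{|B|}}\ge\frac1{16\sqrt{(K+\kappa)T}}.$$

The lemma follows from (5) and $E_3\ge(\mathbb Eu_T)^2$. ∎

Combining $F_1,F_2,F_3$ proves Proposition 3.1.

## C Schedules without Component Convexity

### C.1 Initialization Lower Bound

An explicit gradient step along a rotating field increases the norm. The next construction produces this familiar effect with gradient fields.

**Construction of $F_4$.** In $\mathbb R^n$, let $\mathbf a_i=e_i-\frac1n\mathbf 1$. Then $\sum_i\mathbf a_i=0$ and $\|\mathbf a_i\|^2=1-1/n$. Also $\sum_i\langle\mathbf a_i,u\rangle^2\le1$ for every unit vector $u$.

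Fix a smooth function $\omega$ that equals $0$ on $[0,1/4]$ and $1/r$ for $r\ge1/2$. Define

$$f_i(x)=\tfrac12\|x\|^2+\ell\,\omega(\|x\|)\langle\mathbf a_i,x\rangle,\qquad \ell=c_1\kappa,\qquad\|x_0\|=1.$$

The Hessian of $\omega(\|x\|)\langle\mathbf a_i,x\rangle$ has norm at most $\sup_r(3|\omega'(r)|+r|\omega''(r)|)<\infty$. We can therefore fix an absolute constant $c_1\le1/320$ that makes every component $\kappa$-smooth. The average is $\|x\|^2/2$, and all component gradients vanish at $0$. Put $c_0=c_1^2/2048$.

**Lemma C.1.** *If $T\le c_0\kappa^2$, then $E_4\ge1/4$.*

*Proof.* Let $x=ru$ with $\|u\|=1$ and $r\ge1/2$. The second term of $f_i$ has gradient $(\ell/r)(\mathbf a_i-\langle\mathbf a_i,u\rangle u)$, which is orthogonal to $x$. A step of size $\eta$ thus gives

$$\|x^+\|^2=(1-\eta)^2r^2+\frac{\eta^2\ell^2}{r^2}\big(\|\mathbf a_i\|^2-\langle\mathbf a_i,u\rangle^2\big). \tag{7}$$

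It changes the direction $u$ by at most $\eta\ell/((1-\eta)r^2)\le1/20$.

Call $i$ *good* for $u$ if $\langle\mathbf a_i,u\rangle^2\le1/2$. At most one index is not good. For a good index, the last bracket in (7) is at least $1/4$ at every direction within $1/20$ of $u$.

Group the steps into pairs $(2j-1,2j)$; each pair lies within one epoch. In pair $j$, designate a step with the larger stepsize $h_j$. Let $I_j$ indicate that its index is good for the direction of $x_{2j-2}$, with $I_j=1$ if $x_{2j-2}=0$. Given the first $2j-2$ steps, that index is uniform over at least two values. So $I_j=1$ with conditional probability at least $1/2$.

Set $g_j=\min\{\ell^2h_j^2/8,\ 32h_j\}$ and $\nu=\kappa/64$, so that $\nu g_j\le1$. Then

$$\mathbb E\big[e^{\nu(8h_j-g_jI_j)}\mid i_1,\dots,i_{2j-2}\big]\le e^{\nu(8h_j-g_j/4)}\le e^{512\nu/\ell^2}.$$

We have $(T/2)\cdot512/\ell^2\le1/8$. By Markov's inequality, any fixed interval $J$ of pairs satisfies

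$$\Pr\Big[\sum_{j\in J}(8h_j-g_jI_j)\ge\tfrac38\Big]\le e^{-\kappa/256}.$$

There are at most $\kappa^4$ intervals. Hence, with probability at least $1/2$, no interval has such a sum.

On this event, we claim that $\rho_j:=\|x_{2j}\|^2\ge1/2$ for all $j$. Otherwise, let $q$ be the first index with $\rho_q<1/2$, and let $p<q$ be the last index with $\rho_p\ge1$. Formula (7) applies to every step through $2q$. It gives $\rho_{p+1}\ge(1-2/\kappa)^4\ge7/8$.

For $p+2\le j\le q$, we have $\rho_{j-1}<1$, so both steps of pair $j$ start at squared norm at most $2$. Then (7) gives $\rho_j\ge\rho_{j-1}-8h_j+g_jI_j$. Summing over these $j$ produces an interval with sum at least $3/8$, a contradiction. ∎

### C.2 Upper Bound

This subsection uses the original, unnormalized parameters.

**Lemma C.2.** *If $m\le n/2$, $\eta\le\mu/(25L^2)$ and $\eta Lm^2\le n/8$, then truncated RR satisfies*

$$\mathbb E\|x_T-x^*\|^2\le(1-\eta\mu)^{mK}D^2+25\eta G^2/\mu .$$

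*Proof.* Take $x^*=0$ and $\rho=1-\eta\mu\ge1/2$. Fix epoch $k$, with permutation $\sigma$, and relabel its iterates $x_0,\dots,x_m$. Put $d_t=\|x_t\|_{L^2}$ and $g_t=G+Ld_t$. Each $\sigma(r)$ is marginally uniform, so $\|\nabla f_{\sigma(r)}(x_t)\|_{L^2}\le g_t$ for all $r,t$.

*Stability.* Fix $1\le r\le t<m$. Let $x'$ be the trajectory with positions $r$ and $t+1$ exchanged, and let $\Delta_s=x_s'-x_s$. Then $\|\Delta_r\|_{L^2}\le2\eta g_{r-1}$.

For $r\le s<t$, condition on $x_0$, $\sigma(1),\dots,\sigma(s)$ and $\sigma(t+1)$. This fixes $x_s$ and $x'_s$, and leaves $\sigma(s+1)$ uniform over $n-s-1$ indices. The numbers $\langle\nabla f_j(x_s')-\nabla f_j(x_s),\Delta_s\rangle$ sum over $j\in[n]$ to at least $n\mu\|\Delta_s\|^2$, and each is at most $L\|\Delta_s\|^2$. Their average over the available indices is thus at least $(\mu-2Lm/n)\|\Delta_s\|^2$. Consequently,

$$\mathbb E\|\Delta_{s+1}\|^2\le\Big(1-2\eta\mu+\eta^2L^2+\frac{4\eta Lm}n\Big)\mathbb E\|\Delta_s\|^2\le\rho\Big(1+\frac{8\eta Lm}n\Big)\mathbb E\|\Delta_s\|^2 .$$

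Since $(1+8\eta Lm/n)^m\le e<4$, we obtain $\|\Delta_t\|_{L^2}\le4\eta\rho^{(t-r)/2}g_{r-1}$.

*Bias.* Let $\beta_r=\mathbb E\langle\nabla f_{\sigma(r)}(x_t),x_t\rangle$. Strong convexity gives $\frac1n\sum_r\beta_r\ge\mu d_t^2$. Exchangeability gives $\beta_r=\beta_{t+1}$ for $r>t$.

For $r\le t$, the swapped permutation is uniform, so $\beta_{t+1}=\mathbb E\langle\nabla f_{\sigma(r)}(x_t'),x_t'\rangle$. Hence

$$|\beta_{t+1}-\beta_r|\le(Ld_t+g_t)\|\Delta_t\|_{L^2}\le8\eta g_t\rho^{(t-r)/2}g_{r-1}.$$

Expanding the update now gives

$$d_{t+1}^2\le(1-2\eta\mu)d_t^2+\eta^2g_t^2+\frac{16\eta^2g_t}n\sum_{r=1}^t\rho^{(t-r)/2}g_{r-1}.$$

*Induction.* Let $b_t^2=\rho^{(k-1)m+t}D^2+25\eta G^2/\mu$, and suppose $d_s\le b_s$ for all $s\le t$. Since $\rho^{t-r+1}b_{r-1}^2\le b_t^2$, each term of the sum is at most $\sqrt2(G+Lb_t)$. Using $t\le n/2$,

$$d_{t+1}^2\le(1-2\eta\mu)b_t^2+25\eta^2(G^2+L^2b_t^2)\le\rho b_t^2+25\eta^2G^2=b_{t+1}^2 .$$

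Induction over steps and epochs proves the lemma. ∎

**Proof of Theorem 4.2.** Note that $e^{-2\Lambda}D^2\le R_K$.

Suppose $K\le16\kappa\Lambda$, so that $m\le n/2$. The hypothesis $K\ge128\Lambda K_0$ gives $nK/(32\kappa\Lambda)\ge1$, and hence $m\ge nK/(64\kappa\Lambda)$. Therefore

$$\eta\le\frac{128\kappa\Lambda^2}{\mu nK^2}\le\frac\mu{128L^2},\qquad \eta Lm^2=\frac{2\Lambda\kappa m}K\le\frac n{16}.$$

Lemma C.2 bounds the error by $(1+3200\Lambda^2)R_K$.

For $K>16\kappa\Lambda$, we use Anonymous (2027, Equation (46)). It states that a constant stepsize $\eta\le\min\{1/(4nL),\mu/(32L^2)\}$ has error at most

$$(1-\eta\mu n/2)^KD^2+8\eta^2G^2(n\kappa+16\kappa^2)$$

on $\mathcal F$. The stepsize $4\Lambda/(\mu nK)$ meets both conditions and gives at most $(1+2176\Lambda^2)R_K$. ∎

### C.3 Lower Bound

We return to the normalization of Appendix A.

**Construction of $F_5$.** Let $f_i(x)=\frac12(1+as_i)x^2+Gs_ix$, with $a=\kappa/100$ and $x_0=0$. The average is $x^2/2$, and the instance lies in $\mathcal F$.

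**Lemma C.3.** *There is an absolute constant $C_2\ge1$ such that:*

(a) *if $T>c_0\kappa^2$, then $\max\{E_2,E_5\}\ge cG^2\kappa^2/T^2$;*

(b) *if $nQ\ge AP$ and $\kappa^2Q\ge C_2\Lambda$, then $E_5\ge1$.*

*Proof.* Put $v_t=1+ax_t/G$ and $b_t=a\eta_t/(1-\eta_t)$. Then $a\eta_t\le b_t\le2a\eta_t\le1/25$, and

$$v_t=(1-\eta_t)(1-b_t\xi_t)v_{t-1}+\eta_t,\qquad v_0=1.$$

In the matching representation, let $X$ be the sum of $b_pb_q$ over matched pairs contained in $W$. Two positions in the same epoch are matched with probability $1/(n-1)$. Two distinct pairs occur together with probability at most $2/(n-1)^2$. Thus

$$\frac{a^2(P-Q)}{2n}\le\mathbb EX\le\frac{4a^2P}n,\qquad \mathbb EX^2\le\mathbb EX+2(\mathbb EX)^2. \tag{8}$$

(a) If $Q>P/2$, then (4) gives $E_2\ge cG^2/K$. This suffices because $\kappa^2/T^2\le1/(c_0T)$. So assume $Q\le P/2$, which gives $\mathbb EX\ge a^2/(4T)$.

Let $w_0=\prod_t(1-\eta_t)$ and $Z_t=\prod_{s>t}(1-b_s\xi_s)$. Then $v_T=\sum_{t=0}^Tw_tZ_t$ and $\sum_{t=0}^Tw_t=1$.

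Given the matchings, the mean of $Z_t$ is the product of $1-b_pb_q$ over matched pairs with $p,q>t$. This product is always at most $1$, and it is at most $e^{-X}$ when $t<\min W$. The latter values of $t$ carry total weight $\prod_{s\in W}(1-\eta_s)\ge e^{-6}$. Hence

$$1-\mathbb Ev_T\ge e^{-6}\,\mathbb E[1-e^{-X}].$$

Apply $1-e^{-X}\ge\gamma X-\gamma^2X^2/2$ with $\gamma=1/(1+2\mathbb EX)$. By (8), $\mathbb E[1-e^{-X}]\ge\min\{1,\mathbb EX\}/6$. Therefore

$$|\mathbb Ex_T|\ge c\,\frac G\kappa\min\Big\{1,\frac{\kappa^2}T\Big\}\ge\frac{cG\kappa}T .$$

(b) The recursion preserves $v_t\ge1/(1+a)$. So $v_T\ge e^{-6}Z/(1+a)$, where $Z=\prod_{t\in W}(1-b_t\xi_t)$.

Set $b_t=0$ outside $W$. Given the matchings, each pair contributes to the mean of $Z^2$ the factor

$$(1-b_pb_q)^2+(b_p-b_q)^2\ge1+\zeta,\qquad \zeta:=b_p^2+b_q^2-4b_pb_q .$$

Since $|\zeta|\le b_p^2+b_q^2\le1/2$, we have $\log(1+\zeta)\ge\zeta-\zeta^2\ge\frac12(b_p^2+b_q^2)-4b_pb_q$. Jensen's inequality and (8) give

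$$\mathbb EZ^2\ge\exp\big(a^2Q/2-16a^2P/n\big)\ge e^{a^2Q/4}.$$

Therefore

$$\|x_T\|_{L^2}\ge\frac Ga\Big(\frac{e^{a^2Q/8-6}}{1+a}-1\Big).$$

As $a$ and $1/G$ are at most $e^\Lambda$, this is at least $1$ when $C_2$ is large enough. ∎

**Construction of $F_6$.** The variables are a memory $y\in\mathbb R^n$ and one coordinate $z_U$ for each subset $U\subseteq[n]$. Put $\theta=e^{-10\Lambda}$ and $\varepsilon=\theta^4$.

Fix a smooth nondecreasing function $\phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $q=0,\dots,n$, define

$$\phi_q(s)=\phi\big((n+1)(s/\theta-1)-q\big),\qquad \chi_U^q(y)=\prod_{j\in U}\phi_q(y_j)\prod_{j\notin U}\big(1-\phi_q(y_j)\big),$$

and let

$$\Phi(y,z)=\sum_{q=0}^n\sum_U\chi_U^q(y)\tanh z_U .$$

The open transition intervals of the $n+1$ functions $\phi_q$ are disjoint subsets of $(\theta,2\theta)$. For any $y$, one of them contains no coordinate of $y$. So there are $q$ and $U$ with

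$$\chi^q_U(y)=1,\qquad\{j:y_j\ge2\theta\}\subseteq U\subseteq\{j:y_j>\theta\}. \tag{9}$$

For a partial derivative $\partial^\alpha$ in $y$ of order at most two, the sum $\sum_U|\partial^\alpha\chi_U^q|$ factorizes over the coordinates. It is therefore at most $(Cn/\theta)^{|\alpha|}$. It follows that the absolute values of all first and second partial derivatives of $\Phi$ sum to at most $Cn^5/\theta^2$. In particular,

$$\varepsilon\|\nabla\Phi\|\le\theta/2,\qquad\varepsilon\|\nabla^2\Phi\|\le1. \tag{10}$$

For powers of two $\lambda\in[2,\kappa/8]$ and $a\in[1,\kappa/8]$, define

$$h_i(y,z)=\frac\lambda2\|y-e_i\|^2+\frac12\sum_U\Big(2+a\Big(\mathbb 1_{i\in U}-\frac{|U|}n\Big)\Big)z_U^2-\varepsilon\Phi(y,z),$$

and start at the origin.

By (10), each $h_i$ is $\kappa$-smooth and their average is $1$-strongly convex. Since $\|\nabla h_i(0)\|\le\kappa$, the minimizer has norm at most $\kappa$, and the component gradients there have norm at most $2\kappa^2$. Thus the components $\delta^2h_i(\cdot/\delta)$ define an instance in $\mathcal F$, where

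$$\delta=\frac{\min\{1,G\}}{2\kappa^2}\ge e^{-2\Lambda}.$$

Let $F_6$ combine these instances over all pairs $(\lambda,a)$. There are at most $\kappa^2$ of them.

**Lemma C.4.** *Let*

$$a_*=\min\{\kappa,\sqrt{\Lambda/Q}\},\qquad \Gamma=a_*\max_{k:\,S_k>0}\frac{S_k^3}{nQ_k},\qquad C_3=56\cdot5120.$$

*If $\Gamma\ge C_3\Lambda$, then $E_6\ge1$.*

*Proof.* Let $k$ attain the maximum. Since $S_k^2\le nQ_k$, we have $C_3\Lambda/\kappa\le S_k\le3$. Hence there is an admissible $\lambda$ with

$$22\Lambda\le\lambda S_k\le44\Lambda.$$

Let $a$ be the largest power of two not exceeding $\min\{\kappa/8,\sqrt{\Lambda/Q}\}$. It is admissible, and it satisfies $a\ge a_*/16$ and $a^2Q\le\Lambda$. We follow RR on the corresponding functions $h_i$.

*Step 1: the memory is a moving average.* Define $\bar y_0=0$ and $\bar y_t=(1-\lambda\eta_t)\bar y_{t-1}+\lambda\eta_te_{i_t}$. Then $\bar y_t\in[0,1]^n$. By (10) and induction,

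$$\|y_t-\bar y_t\|_\infty\le\frac\theta{2\lambda}\le\frac\theta4.$$

Within $W_k$, put $\tau_t=-\sum_{s\in W_k,\,s\le t}\log(1-\lambda\eta_s)$. The increment at step $s$ lies in $[\lambda\eta_s,2\lambda\eta_s]$ and is at most $1/2$. The final value is at least $22\Lambda$.

Call a step of $W_k$ *heavy* if $\lambda\eta_s\ge1/n$. The other steps contribute at most $2$ to $\tau$ in total. So there is a first heavy step $t_*$ with $\tau_{t_*-1}\ge10\Lambda+1$, and it satisfies $\tau_{t_*}\le10\Lambda+4\le11\Lambda$. The steps of $W_k$ after $t_*$ have mass at least $S_k-11\Lambda/\lambda\ge S_k/2$.

*Step 2: the memory identifies many used indices.* Suppose index $j$ was not used in $W_k$ before $t_*$. Then $\bar y_{t_*-1,j}\le e^{-\tau_{t_*-1}}\le\theta/e$, so $y_{t_*-1,j}<\theta$.

Let $H$ be the set of heavy steps $p<t_*$ with $\tau_p\ge2\Lambda$. For $p\in H$,

$$\bar y_{t_*-1,\,i_p}\ge\lambda\eta_p\,e^{\tau_p-\tau_{t_*-1}}\ge\frac{e^{2\Lambda-4}\theta}n\ge3\theta,$$

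so $y_{t_*-1,i_p}\ge2\theta$.

The steps in $H$ contribute at least $(10\Lambda+1)-2\Lambda-2\ge7\Lambda$ to $\tau$. Their mass is therefore at least $7\Lambda/(2\lambda)\ge7S_k/88$. By Cauchy–Schwarz, $|H|\ge S_k^2/(160Q_k)$.

Apply (9) to $y_{t_*-1}$, with the smallest valid $q$. The resulting random set $U$ is determined before step $t_*$, and

$$|U|\ge\frac{S_k^2}{160Q_k}.$$

Every index in $U$ has already been used in epoch $k$, so none occurs in the rest of that epoch.

*Step 3: seeding and amplification.* For any fixed subset $U$, the update of $z_U$ is

$$z_{U,t}=(1-\eta_t\gamma_t)z_{U,t-1}+\eta_t\varepsilon\sum_q\chi_U^q(y_{t-1})\tanh'(z_{U,t-1}),\qquad \gamma_t=2+a\Big(\mathbb 1_{i_t\in U}-\frac{|U|}n\Big).$$

Here $|\eta_t\gamma_t|\le1/2$, and the added term is nonnegative. So every coordinate of $z$ stays nonnegative.

Now take the set $U$ from Step 2. If $z_{U,t_*-1}\ge1$, then $z_{U,t_*}\ge1/2$. Otherwise $\tanh'(z_{U,t_*-1})\ge1/3$. In both cases,

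$$z_{U,t_*}\ge\frac\varepsilon{3\lambda n}\ge e^{-41\Lambda}.$$

Drop all later added terms. Use $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, together with $|\gamma_t|\le3a$. This gives

$$\log z_{U,T}\ge-41\Lambda-6-9a^2Q+\frac{a|U|S_k}{2n}-a\sum_{t>kn}\eta_t\Big(\mathbb 1_{i_t\in U}-\frac{|U|}n\Big).$$

Later epochs are independent of $U$, so the last sum has mean zero. Therefore

$$\mathbb E\log\|z_T\|\ge\frac{aS_k^3}{320\,nQ_k}-52\Lambda\ge\frac\Gamma{5120}-52\Lambda\ge4\Lambda .$$

By Jensen's inequality, $\|z_T\|_{L^2}\ge e^{4\Lambda}$. After rescaling by $\delta$, this instance has error at least $\delta^2(e^{4\Lambda}-\kappa)^2\ge\kappa^2$. Averaging over at most $\kappa^2$ instances gives $E_6\ge1$. ∎

The next lemma combines the constraints.

**Lemma C.5.** *There is an absolute constant $c_4>0$ with the following property. If $\max_jE_j<e^{-4}$ and $K\le c_4\kappa/\Lambda$, then $nQ\ge AP$ and*

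$$\frac{c\,\kappa}{\Lambda nK^2}\le Q\le\frac{C_2\Lambda}{\kappa^2}. \tag{11}$$

*Proof.* The bound on $E_1$ shows that the window exists. Lemma C.1 gives $T>c_0\kappa^2$, which can be rewritten as $\sqrt{n/K}>\sqrt{c_0}\,\kappa/K$. Lemma C.4 and the power-mean inequality give

$$C_3\Lambda>\Gamma\ge a_*\frac{\sum_kS_k^3}{nQ}\ge a_*\frac{P^{3/2}}{\sqrt K\,nQ}. \tag{12}$$

Suppose $nQ<AP$. Then $a_*\ge\min\{\kappa,\sqrt{n/(AP)}\}$. Since $P\ge1/K$, the right side of (12) is at least

$$\frac{a_*}A\sqrt{\frac PK}\ge c\min\Big\{\frac\kappa K,\sqrt{\frac nK}\Big\}\ge\frac{c\kappa}K .$$

This contradicts (12) when $c_4$ is small enough. Hence $nQ\ge AP$.

Lemma C.3(b) now gives the upper bound in (11). That bound implies $a_*\ge\kappa/\sqrt{C_2}$. Substituting this and $P\ge1/K$ into (12) gives the lower bound in (11). ∎

**Proof of Theorem 4.3.** Combine $F_1,\dots,F_6$. The error of the combined instance is at least $\frac16\max_jE_j$. If $\max_jE_j\ge e^{-4}$, all three claims hold with $c\le e^{-4}/6$. So assume $\max_jE_j<e^{-4}$. Then the window exists and $T>c_0\kappa^2$.

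*Part 1.* In normalized units, $R_K=\max\{G^2\kappa/(nK^2),\ G^2\kappa^2/T^2\}$. Lemma C.3(a) supplies the second term.

For the first term, suppose $K\le c_4\kappa/\Lambda$. Then Lemma C.5 and (4) give $E_2\ge cG^2\kappa/(\Lambda nK^2)$. Otherwise $K+\kappa\le C\Lambda K$, and Lemma B.1 gives the same bound for $\max\{E_2,E_3\}$.

*Part 2.* We show that, for a small enough constant $c_5\le c_0$, our standing assumption rules out

$$K\le c_5\max\Big\{\frac{\kappa^2}n,\ \frac{\kappa^{3/2}}{\sqrt n\,\Lambda}\Big\}.$$

The first alternative contradicts $T>c_0\kappa^2$. Under the second,

$$K^2\le\frac{c_5^2\kappa}{\Lambda^2}\cdot\frac{\kappa^2}n\le\frac{c_5^2\kappa K}{c_0\Lambda^2},$$

so $K\le c_4\kappa/\Lambda$ for small $c_5$. The two sides of (11) then give $\kappa^3\le C\Lambda^2nK^2\le Cc_5^2\kappa^3$. This is false for small $c_5$.

*Part 3.* If $K>c_4\kappa/\Lambda$, the claim follows from $N_{\rm eff}\le T$. Otherwise, use $\sum_{t\ge1}w_t\le1$, $\sum_{t\ge1}w_t^2\ge e^{-12}Q$ and (11) to obtain

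$$N_{\rm eff}\le\frac{e^{12}}Q\le C\Lambda\,\frac K\kappa\,T. \qquad∎$$
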